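# Limits of Data Attribution in Gaussian Contrastive Learning via Disorder Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions for contrastive learning aim to predict how the loss on a test batch changes when training pairs are deleted and the model is retrained. We show that this goal can be out of reach even when the data far outnumber the parameters.

Consider linear CLIP with fixed batch size, temperature and embedding dimension. It is trained on $n$ Gaussian pairs in dimension $d\to\infty$, some of which may be misaligned, to within $o(n^{-1/2})$ of the optimal average loss. Suppose that the cross-modal correlations are equal and $n\gg d$, or that they are evenly spaced and $d\ll n\ll d^2$. Delete any fixed fraction of the pairs at random. Then every attribution method with interactions of bounded order explains a vanishing share of the variance of the centered test loss, however much computation it uses. This covers ECIF, TRAK and the best linear datamodel.

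The bound on the explained variance extends to norm-bounded nonlinear encoders that are odd, or that are batch-centered and trained on aligned pairs. With equal correlations, exact training and large $n$, it tends to zero once the deleted fraction is much larger than $1/\log d$. This threshold is optimal over the encoder classes we cover. The main step is a distribution-free inequality that bounds what can be attributed by the variance of the optimal training loss.

## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) are trained on image–text pairs of uneven quality, and their developers want to know which pairs are responsible for a given error. The accepted test of an answer is counterfactual: it should predict what happens when pairs are removed and the model is trained again. Hu et al. (2024) proposed the Extended Influence Function for Contrastive Loss (ECIF), which adds the effect of a pair as a positive sample to its effect as a negative sample. They compare it with retraining after deleting 10% of the data, and they bound its error for convex losses.

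Two-tower losses are not convex. When influence estimates disagree with retraining, the blame usually falls on approximate Hessians, incomplete convergence or the randomness of the optimizer. This leaves a more basic question. With accurate optimization and plenty of data, can the effect of retraining be attributed to the training pairs at all?

Three obstacles stand in the way of a negative answer. (i) It must exclude every method, including ones that see all the data and retrain as often as they like in order to choose their scores. (ii) The CLIP minimizer has no closed form, so results on eigenvectors do not apply. (iii) Deletion is a discrete operation that changes every term in a batch, whereas Gaussian tools describe continuous perturbations.

We overcome these obstacles in a Gaussian model. When an encoder has room for only a few of many comparably useful features, sampling noise decides which ones it learns. We prove that this choice is chaotic: after a small random deletion, the retrained model is still nearly optimal, but its test losses are uncorrelated with those of the original. Our contributions are the following.

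- **A distribution-free ceiling.** For bounded losses that are Lipschitz in the parameters, the variance that attribution can explain is controlled by the variance of the optimal training loss, up to generalization and optimization errors (Theorem 4.1).
- **Vanishing of the ceiling.** For Gaussian pairs and encoders with one of two symmetries, the ceiling tends to zero if no input coordinate is used reliably across datasets (Theorem 4.4).
- **Failure of attribution for CLIP.** For nearly optimal linear CLIP in the two regimes of the abstract, the test loss fluctuates by a constant amount, and bounded-order methods explain none of that fluctuation in the limit (Theorem 5.2). The deletion threshold $1/\log d$ cannot be lowered in general (Proposition 5.4).

The results concern random deletion of many pairs, followed by retraining from scratch to near-global optimality. They say nothing about deleting a single pair, or about an optimizer that stays in one suboptimal basin.

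## 2 Related Work

**Contrastive Learning.** Linear encoders on correlated inputs are a standard setting for the theory of multimodal contrastive learning (Nakada et al., 2023). Besides ECIF, attribution and valuation methods for contrastive losses include TRAK (Park et al., 2023), the finite-difference influence function of Deng et al. (2024), and InfCLIP (Ki & Chung, 2026).

**Influence Function.** Influence functions (Koh & Liang, 2017) approximate retraining under convexity or a well-conditioned Hessian (Giordano et al., 2019; Koh et al., 2019). Recent theory treats high-dimensional M-estimation (Cui, 2026) and TRAK (Tong et al., 2026). Basu et al. (2021) and Bae et al. (2022) document failures in neural networks.

The closest work is by Saunshi et al. (2022). They identify the best linear datamodel (Ilyas et al., 2022) with the Fourier part of degree at most one of the retraining map, relate its quality to noise stability, and argue heuristically that stability should be high for large samples. We adopt their viewpoint and prove that stability can vanish for the CLIP loss. We know of no earlier lower bound for that loss that applies to all bounded-order methods.

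**Disorder Chaos.** Resampling enough entries of a random matrix makes its top eigenvector almost orthogonal to the original (Bordenave et al., 2020; Wang, 2022). Those proofs are specific to eigenvalue problems. Chatterjee (2014) connected chaos with an unusually small variance of the optimal value, and Ghosh et al. (2026) study these notions in nonparametric likelihood estimation.

Our proofs build on three earlier ideas. Perturbing each sample's law by a small amount to bound fluctuations from below goes back to Chapman & Robbins (1951) and Chatterjee (2019). Reading sign symmetries off Hermite coefficients appears in Chatterjee (2023) and Chen et al. (2024). Bounding a matrix polynomial by its trace moments is the method of graph matrices (Ahn et al., 2016). The logarithmic gain we obtain has the form of Talagrand's (1994) inequality.

## 3 Preliminaries

**Contrastive Loss.** Fix a temperature $\tau>0$ and a normalization floor $\eta>0$, and put $N(u)=u/\max(|u|,\eta)$. For a batch with embeddings $(u_i,v_i)$, let $S_{ij}=\langle N(u_i),N(v_j)\rangle/\tau$. The CLIP loss is

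$$\sum_i\Big(-2S_{ii}+\log\sum_j e^{S_{ij}}+\log\sum_j e^{S_{ji}}\Big).\tag{1}$$

Deleting a pair removes its row and its column, and therefore both of its roles. As in Hu et al. (2024), the assignment of pairs to batches is fixed.

**Deletion and Retraining.** There are $m$ training batches of size $B$, so $n=mB$, and one test batch with index $0$. All $m+1$ batches are i.i.d. Batch $t$ consists of:

- i.i.d. variables $g_t=(g_{t,1},\dots,g_{t,B})$, one for each pair;
- a context $\xi_t$, which may be empty or may record, for example, which pairs are misaligned;
- a mask $w_t\in\{0,1\}^B$, where $1$ means that the pair is retained.

We assume that $\omega_t=(\xi_t,w_t)$ is independent of $g_t$, and that for some $\varepsilon>0$,

$$\mathbb P(w_{t,i}=0\mid \xi_t)\ge\varepsilon\quad\text{for every } i.$$

This covers independent deletion, as well as deletion of a fixed number of random pairs from each batch. Write $\omega=(\omega_1,\dots,\omega_m)$.

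The parameters range over a compact subset $\Theta$ of the unit ball of $\mathbb R^D$. The loss of batch $t$ after deletion is $\ell_t(\theta)=\ell(\theta;\omega_t,g_t)$, and is continuous in $\theta$. Put

$$L(\theta)=\sum_{t=1}^m\ell_t(\theta),\qquad M=\min_{\theta\in\Theta}L(\theta).$$

The retrained model $\hat\theta\in\Theta$ is any measurable function of $\omega$ and the retained training variables $g_{t,i}$. Any random seed is held fixed. The optimization error is $\zeta=\mathbb E[L(\hat\theta)-M]$.

**Influence Functions.** Let $\theta_{\rm full}$ be the model trained before deletion. The task-related influence score of Hu et al. (2024) estimates

$$\Delta=\ell_0(\hat\theta)-\ell_0(\theta_{\rm full}).$$

**Definition 3.1.** An *attribution method of order $k$* is a predictor

$$\Psi=\sum_{I\subseteq[m],\ |I|\le k}\Psi_I\big((w_t)_{t\in I}\big),$$

where the functions $\Psi_I$ may depend arbitrarily on the test batch, the contexts and all training pairs, including the deleted ones.

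ECIF is a sum over batches and so has order one. So does any method that adds up scores of deleted pairs, including TRAK, Shapley scores and linear datamodels. A Taylor expansion of degree $k$ in the data weights has order $k$.

Let $\|\cdot\|$ denote the $L^2$ norm. Let $\Pi_k$ be the orthogonal projection onto predictors of order $k$, taken conditionally on everything except the training masks. Define the *centered test loss* and its variance by

$$h=\ell_0(\hat\theta)-\mathbb E_{g_0}\ell_0(\hat\theta),\qquad \sigma^2=\|h\|^2.$$

Thus $h$ measures how much worse than usual the model does on this particular test batch. Every method of order $k$ satisfies

$$\mathbb E(\Delta-\Psi)^2\ \ge\ \|(I-\Pi_k)\ell_0(\hat\theta)\|^2\ \ge\ \sigma^2-\|\Pi_kh\|^2.\tag{2}$$

The first inequality holds because $\Psi+\ell_0(\theta_{\rm full})$ has order $k$. The second holds because centering in $g_0$ is an orthogonal projection that commutes with $\Pi_k$. So $\|\Pi_kh\|^2$ is the most that order-$k$ attribution can explain.

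## 4 Data Attribution in Contrastive Learning

We bound $\|\Pi_kh\|^2$ in two stages. The first reduces it to a single number, the variance of the optimal training loss. The second shows that this variance is unusually small for contrastive models.

### 4.1 A Ceiling for Every Attribution Method

This stage assumes nothing about the law of the pairs. We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm with respect to $g$.

**Theorem 4.1.** *Suppose that $0\le\ell\le K$ and $\|\ell(\theta;\omega_0,g)-\ell(\theta';\omega_0,g)\|_{\psi_2}\le K|\theta-\theta'|$ for all $\theta,\theta',\omega_0$. Then, for every $k\ge0$ and an absolute constant $C$,*

$$\|\Pi_kh\|^2\le\frac{C(k+1)}{\varepsilon}\left(\frac{\mathbb E\operatorname{Var}(M\mid\omega)}{m}+K^2\sqrt{\frac Dm}+\frac{K\zeta}{\sqrt m}\right).$$

The proof is in Appendix B. Its idea is as follows. If the test loss could be attributed, then part of the training set would already reveal which batches the final model finds easy. We could tilt the law of the remaining batches toward easy ones by an amount $m^{-1/2}$. This changes the law of the dataset only slightly, yet it lowers the optimal loss by order $\sqrt m$. Hence $M$ must fluctuate on that scale.

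A sum of $m$ independent losses typically has variance of order $m$, so the theorem does not restrict problems with a single stable minimizer. It has force when minimization suppresses this variance.

### 4.2 Fluctuations of the Optimal Contrastive Loss

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $0\le\lambda_a\le\bar\lambda<1$. Each $g_{t,i}=(x,x')$ now consists of two independent standard Gaussian vectors in $\mathbb R^d$. The pair is $(x,y)$, where

$$y=\begin{cases}\Lambda x+(I-\Lambda^2)^{1/2}x'&\text{if }\xi_t\text{ marks the pair as aligned},\\ x'&\text{if it is misaligned.}\end{cases}$$

Any centered, nondegenerate Gaussian pair in $\mathbb R^d\times\mathbb R^d$ takes the aligned form after a linear change of coordinates in each modality.

Write $\theta=(U,V,\vartheta)$, where $U,V\in\mathbb R^{r\times d}$ are the first layers of the two towers and $\vartheta$ holds all later layers. Let $z$ list the projections $(Ux_i,Vy_i)$ of the retained pairs of a batch.

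**Assumption 4.2.** The set $\Theta$ is invariant under signed permutations of the $d$ input coordinates, applied to $U$ and $V$ together. The batch loss is $F(\vartheta,\omega_t;z)+\beta|\theta|^2$, where $0\le F\le K$, $0\le\beta\le K$, and

$$|F(\vartheta,\omega_t;z)-F(\vartheta',\omega_t;z')|\le K|z-z'|+K(1+|z|)|\vartheta-\vartheta'|.$$

In addition, one of the following holds.

- **(E)** $F$ is even in $z$.
- **(C)** All pairs are aligned, and $F$ is unchanged by permuting the retained pairs or by adding a common vector to all their projections.

The loss (1) satisfies (E) for linear towers and for bias-free tanh networks, with any rate of misalignment. On aligned pairs, it satisfies (C) for ReLU networks that subtract the batch mean after the first layer. Bounded weights give the Lipschitz condition, and a larger parameter ball is absorbed into $K$. The width $r$ is unrestricted.

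We also need to measure how reliably training uses any one input coordinate. Define

$$\mu_a=\min_{\theta\in\arg\min L}\big(|Ue_a|^2+|Ve_a|^2\big),\qquad \delta=\max\Big\{\frac1m,\ \operatorname*{ess\,sup}_{\omega}\max_a\mathbb E[\mu_a\mid\omega]\Big\}.$$

A small $\delta$ allows each trained model to depend heavily on a few coordinates, provided they differ from one dataset to the next.

**Proposition 4.3.** *For Gaussian pairs under Assumption 4.2, if $\delta<1$ then almost surely*

$$\operatorname{Var}(M\mid\omega)\le\frac{90K^2m}{\log(1/\delta)}.$$

The proof is in Appendix C. It indexes the Hermite coefficients of $M$ by graphs on batches and coordinates. The symmetries force every contributing graph to contain a cycle. At low degree, a cycle contributes to the gradient a matrix with no large singular value. The gradient of $M$ has small nuclear norm, so it cannot correlate with such a matrix.

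**Theorem 4.4.** *For Gaussian pairs under Assumption 4.2, with $\delta<1$ and $C$ depending only on $K$ and $B$,*

$$\|\Pi_kh\|^2\le\frac{C(k+1)}{\varepsilon}\left(\frac1{\log(1/\delta)}+\sqrt{\frac Dm}+\frac{\zeta}{\sqrt m}\right)\qquad\text{for all }k\ge0.$$

**Remark 4.5.** Some restriction on $\zeta$ is necessary. A fixed minimizer of the population loss has $\zeta=O(\sqrt{mD})$ by Fact A.1, and it does not react to deletion at all.

## 5 Applications to CLIP

We now verify the hypotheses for concrete models and determine how much data must be deleted.

### 5.1 Task-Related Influence and Misprediction Trace Back

The quantity $\delta$ is small when many correlations are too close to be told apart from $n$ pairs. Exact ties are not needed.

**Proposition 5.1.** *In the setting of Theorem 4.4, suppose that for every $a$ at least $J$ indices $b$ satisfy $|\lambda_a-\lambda_b|\le s$. Then $\delta\le 1/m+1/J+Cs\sqrt n$, where $C$ depends only on $\bar\lambda$.*

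By *linear CLIP* we mean the loss (1) with $u_i=Ux_i$, $v_i=Vy_i$ and $\beta=0$, where the context holds only the alignment indicators.

**Theorem 5.2.** *Consider linear CLIP with $\Theta=\{\|U\|_F^2+\|V\|_F^2\le1\}$. Fix $B,r,\tau,\eta$ and $\bar\lambda\in(0,1)$. Fix a law of $\omega_t$ with $\varepsilon>0$ under which, with positive probability, a batch retains two or more pairs including an aligned one. Let $d\to\infty$ with $\zeta=o(\sqrt m)$, and assume either*

- *(a) $\lambda_a=\bar\lambda$ for all $a$, and $n/d\to\infty$; or*
- *(b) $\lambda_a=\bar\lambda a/d$, $n/d\to\infty$ and $n/d^2\to0$.*

*Then the expected excess population loss of $\hat\theta$ tends to zero and $\liminf\sigma^2>0$. Moreover, for every fixed $k$:*

1. *The explained share vanishes: $\|\Pi_kh\|^2/\sigma^2\to0$.*
2. *Every method of order $k$ has $\mathbb E(\Delta-\Psi)^2\ge(1-o(1))\sigma^2$.*
3. *If $h_{\rm full}$ is the centered test loss of $\theta_{\rm full}$, then $\mathbb E[h\,h_{\rm full}]\to0$.*
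4. *If the numbers of retained aligned and retained misaligned pairs per batch are nonrandom, some predictor that ignores the training masks has mean squared error $(1+o(1))\sigma^2$.*

**Remark 5.3.** Parts 2 and 4 say that, in the setting of part 4, no bounded-order method improves asymptotically on one that never learns which pairs were deleted. Part 3 matters for tracing errors back to data. A random deletion already decorrelates the test losses, so an error that disappears after removing suspected pairs need not have been caused by those pairs in particular. In case (a), this persists however large $n$ is.

### 5.2 The Deletion Threshold

Take equal correlations and exact minimizers, and let $m\to\infty$. Theorem 4.4 and Proposition 5.1 give

$$\limsup_{m\to\infty}\|\Pi_kh\|^2\le \frac{C(k+1)}{\varepsilon\log d}$$

for every encoder class satisfying Assumption 4.2. So the explained variance vanishes once $\varepsilon\gg1/\log d$. Encoders that select a single feature show that this threshold is optimal.

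**Proposition 5.4.** *Consider linear CLIP with $B,d\ge2$, $r=1$, equal correlations $\bar\lambda$, no misaligned pairs, and $\Theta=\{U=V=\pm e_a^{\mathsf T}/\sqrt2: a\in[d]\}$. Delete pairs independently with probability $\varepsilon$, and let $\hat\theta$ and $\theta_{\rm full}$ be exact minimizers. Then*

$$\limsup_{m\to\infty}\mathbb P(\Delta\ne0)\le C\sqrt{\varepsilon\log d},$$

*where $C$ depends only on $B,\tau,\eta,\bar\lambda$.*

For this class, the prediction $\Psi=0$ is exactly right with high probability when $\varepsilon\ll1/\log d$. The proofs for this section are in Appendix D.

## 6 Conclusion

We bounded the accuracy of all bounded-order attribution methods by the fluctuations of the optimal training loss. For nearly optimal linear CLIP on Gaussian pairs with many comparably useful features, the bound shows that the effect of a random deletion on individual test batches cannot be attributed. The obstruction lies in the retraining map, so a more accurate Hessian or a better formula for negative samples does not remove it.

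The rates are logarithmic in the dimension. This is unavoidable over all the encoder classes we cover, but faster rates may hold for dense encoders. Extending Proposition 4.3 to non-Gaussian inputs, and treating local optimizers, remain open.

## 7 Impact Statement

This work is theoretical. It suggests that claims about which training pairs caused an error should be checked against random deletions of the same size.

## A Standard Tools

**Fact A.1** (Dudley's bound; Vershynin, 2018, Proposition 2.6.1, Corollary 4.2.13 and Theorem 8.1.3). Let $X_1,\dots,X_m$ be independent processes with continuous paths, indexed by a subset of the ball of radius $2$ in $\mathbb R^D$. If $|X_t|\le K$ and $\|X_t(\theta)-X_t(\theta')\|_{\psi_2}\le K|\theta-\theta'|$, then for an absolute constant $C$,

$$\mathbb E\sup_\theta\Big|\sum_t\big(X_t(\theta)-\mathbb EX_t(\theta)\big)\Big|\le CK\sqrt{mD}.$$

**Fact A.2** (Janson, 1997, Chapters 3 and 5). Let $H_\alpha$ be the orthonormal Hermite polynomials in finitely many independent standard Gaussians, and write $f_\alpha=\mathbb E[fH_\alpha]$. We identify a variable $e$ with its unit multi-index.

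1. If $f$ is Lipschitz and $\alpha_e\ge1$, then $\mathbb E[\partial_ef\cdot H_{\alpha-e}]=\sqrt{\alpha_e}\,f_\alpha$, by Gaussian integration by parts. Hence $\mathbb E(\partial_ef)^2=\sum_\alpha\alpha_ef_\alpha^2$.
2. A product of Hermite polynomials has nonnegative expectation. The expectation is zero if some variable occurs in exactly one factor.
3. A polynomial $p$ of degree $j$ satisfies $(\mathbb Ep^4)^{1/4}\le3^{j/2}(\mathbb Ep^2)^{1/2}$. By Minkowski's inequality, the same holds for the Frobenius norm of a matrix of such polynomials.

## B A Ceiling for Every Attribution Method

*Proof of Theorem 4.1.* Put $s=1/(k+1)$ and $q=s\varepsilon$. Let $T\subseteq[m]$ contain each index independently with probability $q$, independently of everything else. Let $h_T$ be the average of $h$ over $(g_t)_{t\in T}$.

**Step 1: from masks to fresh data.** We show that

$$\|\Pi_kh\|^2\le e\,\mathbb Eh_T^2.\tag{3}$$

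Condition on the contexts and the test batch. Let $E_t^w$ and $E_t^g$ denote averaging over $w_t$ and over $g_t$. Let $\mathcal H_t$ be the closed subspace of functions in $L^2(w_t,g_t)$ that depend on $g_t$ only through the retained pairs. Then $h\in\bigotimes_t\mathcal H_t$.

For $\varphi\in\mathcal H_t$, take the Hoeffding decomposition $\varphi=\sum_{I\subseteq[B]}\varphi_I$ in the variables $g_{t,i}$, for each value of $w_t$. The components are orthogonal, they remain so after applying $E_t^w$, and $\varphi_\emptyset=E_t^g\varphi$.

If $I\ne\emptyset$, then $\varphi_I$ vanishes unless every pair in $I$ is retained. That event has probability at most $1-\varepsilon$, so Cauchy–Schwarz gives $\|E_t^w\varphi_I\|^2\le(1-\varepsilon)\|\varphi_I\|^2$. Summing over $I$,

$$\langle\varphi,E_t^w\varphi\rangle\le(1-\varepsilon)\|\varphi\|^2+\varepsilon\langle\varphi,E_t^g\varphi\rangle.$$

Hence, as quadratic forms on $\mathcal H_t$,

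$$0\preceq(1-s)I+sE_t^w\preceq(1-q)I+qE_t^g.$$

Tensor products preserve inequalities between positive semidefinite forms. The tensor product of the middle operators multiplies each Hoeffding component of order $j$ in the masks by $(1-s)^j$. This factor is at least $1/e$ for $j\le k$, so the product dominates $\Pi_k/e$. The tensor product of the right-hand forms, evaluated at $h$, is the conditional mean of $h_T^2$. Averaging over the conditioning proves (3).

**Step 2: tilting the data.** Let $\mathcal F$ be generated by $T$, $\omega$ and $(g_t)_{t\in[m]\setminus T}$. Let $\nu$ be the law of $\hat\theta$ given $\mathcal F$. For $0\le t\le m$ define

$$\psi_t(g)=\int\big(\ell(\theta;\omega_t,g)-\mathbb E_g\ell(\theta;\omega_t,g)\big)\,\nu(d\theta).$$

Then $|\psi_t|\le K$, $\mathbb E_g\psi_t=0$ and $h_T=\psi_0(g_0)$. Define also

$$A=\sum_{t\in T}\mathbb E_g\psi_t^2,\qquad v=\operatorname{Var}(M\mid\mathcal F),\qquad \zeta_{\mathcal F}=\mathbb E[L(\hat\theta)-M\mid\mathcal F],$$

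$$\Gamma=\mathbb E\Big[\sum_{t\in T}\big(\mathbb E_g\ell(\hat\theta;\omega_t,g)-\ell_t(\hat\theta)\big)\,\Big|\,\mathcal F\Big].$$

Work conditionally on $\mathcal F$ and build a second dataset. For each $t\in T$ independently, with probability $m^{-1/2}$ replace $g_t$ by a fresh draw with density $1-\psi_t/K$ relative to the law of $g_t$. Let $L'$ and $M'$ be the new total loss and its minimum.

The model $\hat\theta$ is still computed from the original data, so it is conditionally independent of the replacements. Since $M'\le L'(\hat\theta)$,

$$\mathbb E[M'\mid\mathcal F]\le\mathbb E[M\mid\mathcal F]+\zeta_{\mathcal F}+\frac{\Gamma}{\sqrt m}-\frac{A}{K\sqrt m}.\tag{4}$$

The new variables $(g'_t)_{t\in T}$ are conditionally independent, with densities $1-\psi_t/(K\sqrt m)$. Their $\chi^2$-divergence from the original law is

$$\prod_{t\in T}\Big(1+\frac{\mathbb E_g\psi_t^2}{K^2m}\Big)-1\le e^{A/(K^2m)}-1\le\frac{2A}{K^2m},$$

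because $A\le K^2m$. By Cauchy–Schwarz, the conditional means of $M$ and $M'$ differ by at most $\sqrt{2vA}/(K\sqrt m)$. Combining this with (4) gives

$$A\le\sqrt{2vA}+K\Gamma+K\sqrt m\,\zeta_{\mathcal F}.$$

Use $\sqrt{2vA}\le v+A/2$ and take expectations. We have $\mathbb Ev\le\mathbb E\operatorname{Var}(M\mid\omega)$. Fact A.1, applied given $T$ and $\omega$, gives $\mathbb E\Gamma\le CK\sqrt{mD}$. Therefore

$$\mathbb EA\le2\,\mathbb E\operatorname{Var}(M\mid\omega)+CK^2\sqrt{mD}+2K\sqrt m\,\zeta.\tag{5}$$

**Step 3: from training batches to the test batch.** Define i.i.d. processes on $\Theta\times\Theta$ by

$$X_t(\theta,\theta')=\mathbf 1\{t\in T\}\operatorname{Cov}_g\big(\ell(\theta;\omega_t,g),\ell(\theta';\omega_t,g)\big).$$

They are bounded by $K^2$ and are $CK^2$-Lipschitz. Integrating $\sum_tX_t$ against $\nu\otimes\nu$ gives $A$. Integrating the mean function $\sum_t\mathbb EX_t$ against $\nu\otimes\nu$ gives $mq\,\mathbb E[h_T^2\mid\mathcal F]$. The two integrals differ by at most $\sup|\sum_t(X_t-\mathbb EX_t)|$, so Fact A.1 yields

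$$mq\,\mathbb Eh_T^2\le\mathbb EA+CK^2\sqrt{mD}.$$

Together with (3) and (5), this proves the theorem. ∎

## C Fluctuations of the Optimal Contrastive Loss

### C.1 A Variance Bound for Functions without Leaves

Let $G$ be a standard Gaussian matrix whose rows are partitioned into blocks. Regard the blocks and the columns as *vertices*, and each entry as an *edge* joining its block to its column. A multi-index $\alpha$ is then a multigraph with $\alpha_e$ copies of the edge $e$ and no isolated vertices. Write $\nabla_uf$ for the gradient in the entries incident to a vertex $u$.

**Lemma C.1.** *Let $f(G)$ be $1$-Lipschitz for the operator norm. Suppose that $\mathbb E|\nabla_uf|^2\le\delta$ for every vertex $u$, where $0<\delta<1$, and that $f_\alpha=0$ whenever $\alpha$ has a vertex of degree one. Then $\operatorname{Var}f\le10/\log(1/\delta)$.*

*Proof.* By duality, $\nabla f$ has nuclear norm at most $1$ almost everywhere. Let $W_j=\sum_{|\alpha|=j}f_\alpha^2$. Fix $j\ge1$. Until Step 3 ends, all sums run over $\alpha$ with $|\alpha|=j$ and $f_\alpha\ne0$.

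**Step 1: a test matrix.** Each such $\alpha$ has minimum degree at least two. It therefore has at most $j$ vertices and contains a cycle, where two parallel edges count as a cycle. Mark one edge $e(\alpha)$ on a cycle. Its endpoints are joined by a path in $\alpha-e(\alpha)$.

Let $E_e$ be the matrix with a single $1$ at entry $e$, and define

$$Q=\sum_\alpha\frac{f_\alpha}{\sqrt{\alpha_{e(\alpha)}}}\,H_{\alpha-e(\alpha)}(G)\,E_{e(\alpha)}.$$

By Fact A.2(1),

$$W_j=\mathbb E\langle\nabla f,Q\rangle\le\mathbb E\|Q\|_{\rm op}\le\big(\mathbb E\operatorname{tr}(QQ^{\mathsf T}QQ^{\mathsf T})\big)^{1/4}.\tag{6}$$

**Step 2: the terms that survive.** Expand the trace as $\sum Q_{ia}Q_{i'a}Q_{i'a'}Q_{ia'}$. Each term involves four graphs $\alpha^1,\dots,\alpha^4$, with marked edges $(i,a)$, $(i',a)$, $(i',a')$, $(i,a')$. Taking indices modulo $4$, one endpoint of the marked edge of $\alpha^l$ lies in $\alpha^{l-1}$ and the other lies in $\alpha^{l+1}$.

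Suppose the term has nonzero expectation. We claim that each $\alpha^l$ has a vertex that lies in at least three of the four graphs.

If not, each vertex of $\alpha^l$ lies in at most one other graph. Follow the path in $\alpha^l-e(\alpha^l)$ between the endpoints of the marked edge. By Fact A.2(2), every edge of this path occurs in another graph, which then contains both of its endpoints. So the index of the other graph is constant along the path. But that index is $l-1$ at one end and $l+1$ at the other, a contradiction.

It follows that there are indices $l\ne l'$ and vertices $u,u'$, possibly equal, such that

$$u\in\alpha^p\ \text{ for all }p\ne l,\qquad u'\in\alpha^p\ \text{ for all }p\ne l'.\tag{7}$$

Indeed, if some vertex lies in all four graphs, use it for both $u$ and $u'$. Otherwise take a vertex $u$ in exactly three graphs, let $\alpha^l$ be the graph it misses, and apply the claim to $\alpha^l$ to find $u'$.

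**Step 3: summing the terms.** Let $I_u$ be the sum of $f_\alpha^2$ over graphs containing $u$, and let $I_{uu'}$ be the sum over graphs containing both $u$ and $u'$. Then

$$I_u\le\mathbb E|\nabla_uf|^2\le\delta,\qquad\sum_{u,u'}I_{uu'}\le j^2W_j.$$

Let $Q^u$ and $Q^{uu'}$ be the corresponding parts of $Q$, with each $f_\alpha$ replaced by $|f_\alpha|$. Their summands are orthogonal, so $\mathbb E\|Q^u\|_F^2\le I_u$ and $\mathbb E\|Q^{uu'}\|_F^2\le I_{uu'}$.

After this replacement, every term of the expansion has nonnegative expectation by Fact A.2(2). We may therefore overcount by summing over the six choices of $\{l,l'\}$ and all $u,u'$ in (7). For each choice, the terms add up to the trace of a product of $Q^u$, $Q^{u'}$ and two copies of $Q^{uu'}$, in some order and with transposes.

Such a trace is at most the product of the four Frobenius norms. Hölder's inequality and Fact A.2(3) give

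$$\mathbb E\operatorname{tr}(QQ^{\mathsf T}QQ^{\mathsf T})\le6\cdot9^{j-1}\sum_{u,u'}\sqrt{I_uI_{u'}}\,I_{uu'}\le6j^29^{j-1}\delta W_j\le27^j\delta W_j.$$

With (6), this yields $W_j\le3^j\delta^{1/3}$.

**Step 4: summing the degrees.** We have $\sum_jjW_j=\mathbb E\|\nabla f\|_F^2\le1$. Put $\kappa=\log(1/\delta)$ and $J=\lfloor\kappa/(6\log3)\rfloor$. Then

$$\operatorname{Var}f\le\sum_{j=1}^J3^j\delta^{1/3}+\frac1{J+1}\le\frac32e^{-\kappa/6}+\frac{6\log3}{\kappa}\le\frac{9/e+6\log3}{\kappa}<\frac{10}{\kappa}.\qquad∎$$

### C.2 Application to the Contrastive Loss

*Proof of Proposition 4.3.* Fix $\omega$. Stack the training vectors $x,x'$ as the rows of a $2n\times d$ matrix $G$, with one block for each batch. We apply Lemma C.1 to $f=M/(3K\sqrt m)$.

**Lipschitz bound.** Perturb $G$ by a matrix $P$. The matrices of the $x$'s and of the $y$'s each change by at most $3\|P\|_{\rm op}$ in operator norm. Since $\|U\|_F^2+\|V\|_F^2\le1$, the list of all projections changes by at most $3\|P\|_{\rm op}$ in Euclidean norm. By Cauchy–Schwarz over the batches, every $L(\theta)$ changes by at most $3K\sqrt m\|P\|_{\rm op}$. Hence $f$ is $1$-Lipschitz.

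**Gradient at a vertex.** If $P$ is supported on one batch, the factor $\sqrt m$ is absent. So $|\nabla_tf|^2\le1/m$ for each batch $t$.

If $P$ is supported on column $a$, evaluate the perturbed loss at a minimizer that attains $\mu_a$. This gives $f(G+P)\le f(G)+\sqrt{\mu_a}\,\|P\|_F$. So $|\nabla_af|^2\le\mu_a$ wherever $f$ is differentiable. Both kinds of vertex therefore satisfy $\mathbb E|\nabla_uf|^2\le\delta$.

**No vertices of degree one.** Negating column $a$ of $G$ is undone by negating column $a$ of $U$ and $V$. Thus $f$ is even in each column, and $f_\alpha=0$ if a column has odd degree. Under (E), $f$ is also even in each block, and the same conclusion holds for batches.

Under (C), suppose batch $t$ has degree one in $\alpha$. Then $H_\alpha=G_eH'$, where $e$ is an entry of batch $t$ and $H'$ does not involve that batch. If $e$ belongs to a deleted pair, $f$ does not depend on $G_e$, so $f_\alpha=0$.

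Otherwise, permutation invariance lets us replace $G_e$ in $\mathbb E[fG_eH']$ by the mean of the corresponding entries over the retained pairs of the batch. All pairs are aligned, so each $(x,y)$ is the same linear function of its $g_{t,i}$. By translation invariance, $f$ depends on the retained $g_{t,i}$ only through their deviations from their mean. These deviations are independent of the mean, so again $f_\alpha=0$.

Lemma C.1 now gives $\operatorname{Var}(M\mid\omega)\le9K^2m\cdot10/\log(1/\delta)$. ∎

*Proof of Theorem 4.4.* The norm of a centered Gaussian vector $Z$ has subgaussian norm at most $C(\mathbb E|Z|^2)^{1/2}$. For the projections $z,z'$ of one batch under $\theta,\theta'$, we have $\mathbb E_g|z|^2\le B$ and $\mathbb E_g|z-z'|^2\le B|\theta-\theta'|^2$. So Assumption 4.2 implies the hypotheses of Theorem 4.1, with $K$ replaced by $CK\sqrt B$. Insert Proposition 4.3. ∎

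## D Applications to CLIP

### D.1 Nearly Equal Correlations

*Proof of Proposition 5.1.* Fix $\omega$. Comparison with any one minimizer shows that $\sum_a\mu_a\le1$.

Exchange coordinates $a$ and $b$ in every $x$ and $y$. This turns $\mu_a$ into $\mu_b$, and it changes the law of the data by exchanging $\lambda_a$ and $\lambda_b$. Two standardized bivariate normal laws with correlations $\lambda,\lambda'\in[0,\bar\lambda]$ have Kullback–Leibler divergence at most $C(\lambda-\lambda')^2$. The two data laws therefore have divergence at most $Cn(\lambda_a-\lambda_b)^2$.

Since $0\le\mu_a\le1$, Pinsker's inequality gives

$$\mathbb E[\mu_a\mid\omega]\le\mathbb E[\mu_b\mid\omega]+C\sqrt n\,|\lambda_a-\lambda_b|.$$

Average over $J$ indices $b$ with $|\lambda_a-\lambda_b|\le s$. ∎

### D.2 Linear CLIP

*Proof of Theorem 5.2.* Assumption 4.2 holds with (E) and a fixed $K$, and $D=2rd=o(m)$.

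**Step 1: the explained variance vanishes.** In case (a), apply Proposition 5.1 with $J=d$ and $s=0$. In case (b), take $J=\lceil(d^2/n)^{1/4}\rceil$ and $s=J/d$, which gives $\delta\le1/m+C(n/d^2)^{1/4}$. In both cases $\delta\to0$, so Theorem 4.4 gives $\|\Pi_kh\|\to0$.

**Step 2: the model beats chance.** Let $R(\theta)=\mathbb E\ell_0(\theta)$ and $R^*=\min_\Theta R$. Since $\mathbb EM\le mR^*$, Fact A.1 gives

$$\mathbb ER(\hat\theta)-R^*\le C\sqrt{D/m}+\zeta/m\to0.\tag{8}$$

Let the test batch retain $b$ pairs, of which $b'$ are aligned. The loss at $S=0$ is $\ell^\circ=2b\log b$. The derivative of (1) in $S_{ij}$ at that point is $2(1/b-\mathbf 1\{i=j\})$.

Take $U=V=s\,e_1e_d^{\mathsf T}$, and note that $\lambda_d=\bar\lambda$ in both cases. As $s\to0$, the ratio $S_{ij}/s^2$ converges to $x_{i,d}\,y_{j,d}/(\tau\eta^2)$ and is dominated by the absolute value of that limit. The loss is Lipschitz in $S$, so dominated convergence gives

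$$R(\theta)=\mathbb E\ell^\circ-\frac{2\bar\lambda s^2}{\tau\eta^2}\,\mathbb E\big[b'(1-1/b)\big]+o(s^2),$$

where empty batches contribute zero. The last expectation is positive by hypothesis, and $R(\theta)$ does not depend on $d$ for this choice of $\theta$. Hence $R^*\le\mathbb E\ell^\circ-c$ for a fixed $c>0$.

**Step 3: the test loss fluctuates.** Fix $\theta$ and $\omega_0$. Let $P$ be the law of the retained test embeddings, and let $P_0$ be their law if every pair were misaligned.

For any embeddings, the average of (1) over all permutations of the $v_i$ is at least $\ell^\circ$, by Jensen's inequality. The law $P_0$ is invariant under these permutations, so the event $\mathcal E=\{\ell_0\ge\ell^\circ\}$ has $P_0(\mathcal E)\ge1/B!$.

The vectors $Ux$ and $Vy$ have at most $r$ nonzero canonical correlations, each at most $\bar\lambda$. Hence $\mathrm{KL}(P_0\|P)\le Br/(1-\bar\lambda^2)$. Data processing gives

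$$\mathrm{KL}(P_0\|P)\ge P_0(\mathcal E)\log\frac1{P(\mathcal E)}-\log2.$$

So $P(\mathcal E)\ge p_0$ for a fixed $p_0>0$, and $\operatorname{Var}_{g_0}\ell_0(\theta)\ge p_0\big(\ell^\circ-\mathbb E_{g_0}\ell_0(\theta)\big)_+^2$. Jensen's inequality, Step 2 and (8) now give

$$\sigma^2\ge p_0\big(\mathbb E\ell^\circ-\mathbb ER(\hat\theta)\big)_+^2\ge p_0c^2-o(1).$$

**Step 4: the four conclusions.** Steps 1 and 3 prove part 1, and (2) then proves part 2. For part 3, $h_{\rm full}$ has order zero and is bounded by $K$, so $|\mathbb E[h\,h_{\rm full}]|\le K\|\Pi_0h\|\to0$.

In part 4, $\mathbb E_{g_0}\ell_0(\theta)=R(\theta)$ for almost every $\omega_0$. The predictor $\Psi=R^*-\ell_0(\theta_{\rm full})$ therefore has error $\sigma^2+\mathbb E(R(\hat\theta)-R^*)^2$. The last term tends to zero by (8), because $0\le R(\hat\theta)-R^*\le K$. ∎

### D.3 The Deletion Threshold

*Proof of Proposition 5.4.* The sign of $\theta$ does not affect the loss, so $\Delta=0$ whenever the two models select the same coordinate. We may assume that $\varepsilon$ is below a small constant, since otherwise the bound is trivial.

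Let $Y_{t,a}$ and $Y'_{t,a}$ be the losses of coordinate $a$ on batch $t$ before and after deletion, each centered conditionally on $w_t$. The subtracted means do not depend on $a$, so the two models minimize $\sum_tY_{t,a}$ and $\sum_tY'_{t,a}$.

Variables with different $a$ are uncorrelated. The variance of $Y_{t,a}$ is a positive constant. The two variables are bounded and agree with probability at least $1-B\varepsilon$, so their correlation is at least $1-C\varepsilon$.

By the central limit theorem, the probability that the selections differ converges to

$$\mathbb P\big(\arg\max X\ne\arg\max X'\big),\qquad X'=X+sZ,$$

where $X,Z$ are independent standard Gaussian vectors in $\mathbb R^d$ and $s^2\le C\varepsilon$. This probability is zero if $s=0$, so assume $s>0$. Put $\gamma=\mathbb E\max X\le\sqrt{2\log d}$.

Let $a=\arg\max X$. The deficit $\max X'-X'_a$ is nonnegative and has mean $(\sqrt{1+s^2}-1)\gamma\le s^2\gamma/2$. By Markov's inequality, it exceeds $s$ with probability at most $s\gamma/2$.

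Let $\operatorname{gap}(X)$ be the difference between the two largest entries of $X$. Shifting the first coordinate by $s$ and using symmetry,

$$\mathbb P(\operatorname{gap}(X)>s)=d\,\mathbb P\Big(X_1-s>\max_{b\ge2}X_b\Big)=\mathbb E\,e^{-s\max X-s^2/2}\ge1-s\gamma-s^2/2.$$

The same lower bound holds for $X'$, which has the law of $\sqrt{1+s^2}\,X$.

If the two maximizers differ, then $\operatorname{gap}(X')$ is at most the deficit. So either the deficit exceeds $s$ or $\operatorname{gap}(X')\le s$. The probability is therefore at most $\tfrac32s\gamma+\tfrac12s^2\le C\sqrt{\varepsilon\log d}$. ∎
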